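\documentclass[pmlr]{jmlr}

\usepackage{amsmath}
\usepackage{mathtools}

\newcommand{\Classes}{\mathcal{C}}
\newcommand{\pred}{\hat{c}}
\newcommand{\feats}{\boldsymbol{f}}
\newcommand{\Feats}{\boldsymbol{\mathcal{F}}}
\newcommand{\Pert}{\mathcal{P}}
\newcommand{\Weights}{\mathcal{W}}
\newcommand{\ch}{\mathrm{ch}}
\newcommand{\lowE}{\underline{E}}
\newcommand{\lowV}{\underline{V}}

\jmlryear{2027}
\jmlrworkshop{Preprint}

\title[Local Robustness: a Telescoping Proof]{Local Robustness of Naive Bayes
Classifiers and Generative Forests: a Telescoping Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Detavernier and De~Bock showed that local optimizations suffice to decide
whether a prediction of a naive Bayes classifier or a generative forest is
robust, for arbitrary compact perturbations of the local models.
We derive both of their criteria, in full generality, from one telescoping sum
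of a kind that is familiar from dynamic programming.
It writes any expectation under a perturbed model as a constant plus
non-negative terms, one for each local model, that can all be made zero at once.
The proof for forests then needs neither an induction over subtrees nor an
exchange of minima and sums, and naive Bayes becomes a special case of the same
argument.
\end{abstract}

\begin{keywords}
robustness quantification, generative forests, naive Bayes classifier,
imprecise probability trees
\end{keywords}

\section{Introduction}
\label{sec:intro}
Suppose that a forest of decision trees has proposed a diagnosis for one of your
patients.
Its thousands of weights were estimated from a small dataset, so each of them
may be a little off.
Could these errors conspire to change the diagnosis?
A colleague suggests that you visit the nodes one by one and do the most damage
you can at each of them.
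But why should such short-sighted choices reveal the worst that can happen to
the forest as a whole?

The first question belongs to Robustness Quantification (RQ), which measures how
far a model can be perturbed before one of its predictions changes.
It was studied for Bayesian networks and Markov random fields by
\citet{debock2014}, and for Generative Forests (GeFs) under
\(\varepsilon\)-contamination by \citet{correia2020}.
\citet{detavernier2026} gave exact local criteria for GeFs and for the Naive
Bayes Classifier (NBC) under arbitrary compact local perturbations.
For the NBC they build on the naive credal classifier \citep{zaffalon2002}.
For GeFs they use a structural induction, inspired by work on credal sum-product
networks \citep{maua2017,maua2018}; \citet[Proposition~2]{wijk2022} sketch such
an induction for upper probabilities.
The underlying recursion is also known for imprecise probability trees
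\citep{decooman2008,decooman2009} and in robust dynamic programming
\citep{iyengar2005,nilim2005}.

In this paper, we answer the second question with a single identity.
The inductive proof sets up a joint optimization problem for every subtree, and
then has to pull the minima of these problems out of a weighted sum and merge
them.
We instead fix one perturbed model and compute by how much it exceeds the output
of the recursion.
The excess is a weighted sum of local slacks, from which both the lower bound
and its attainment can be read off.
This yields the criterion for GeFs, the more general result on lower
expectations behind it, and the criterion for NBCs, without relying on any
earlier result.

The criteria are not ours, and neither is the idea of telescoping a value
function.
That idea underlies the performance difference lemma of \citet{kakade2002}, and
the inequality it gives here is the usual one for submartingales, which
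\citet{decooman2014} use to define lower expectations on trees.
Our contribution is the observation that this cancellation is all that the two
criteria require.

\section{Classification: Setting and Notation}
\label{sec:setting}
We mostly keep the notation of \citet{detavernier2026}.
An instance has a class in a finite set \(\Classes\) and a feature vector in a
finite set \(\Feats=\mathcal{F}_1\times\dots\times\mathcal{F}_N\).
A generative classifier is given by a mass function \(p\) on
\(\Classes\times\Feats\).
For the features \(\feats=(f_1,\dots,f_N)\), it predicts an element \(\pred\) of
the non-empty set
\[
  \hat{\Classes}_{p,\feats}\coloneqq\arg\max_{c\in\Classes}p(c,\feats).
\]
Ties and zero probabilities are allowed.
We fix \(\feats\) and \(\pred\) throughout, and take a minimum over an empty set
of classes to be \(+\infty\).

\section{Robustness of a Prediction}
\label{sec:robustness}
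To express doubt about a learned mass function, we replace it by a set.
\begin{definition}
A \emph{\textbf{perturbation}} of a mass function \(p\) on a finite set is a
compact set \(\Pert\) of mass functions on that set, with \(p\in\Pert\).
If \(p\) is the mass function of a classifier, its prediction \(\pred\) is
\emph{\textbf{robust}} w.r.t.\ \(\Pert\) if
\(\bigcup_{p'\in\Pert}\hat{\Classes}_{p',\feats}=\{\pred\}\).
\end{definition}
In RQ, the perturbations grow with a parameter \(\delta\), and the robustness
value is the infimum of the \(\delta\) for which robustness fails.
The criteria below apply to each \(\delta\) separately, so we leave it out of
the notation.

For a real function \(g\), let \(E_{p'}(g)\) be its expectation under \(p'\),
and let \(\lowE_{\Pert}(g)\coloneqq\min_{p'\in\Pert}E_{p'}(g)\) be its lower
expectation.
For \(c\neq\pred\), let \(g_c\) be \(1\) in \((\pred,\feats)\), \(-1\) in
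\((c,\feats)\) and \(0\) elsewhere.
Robustness says that \(\pred\) is the only maximizer of \(p'(\cdot,\feats)\) for
every \(p'\in\Pert\), that is, that all the margins
\(E_{p'}(g_c)=p'(\pred,\feats)-p'(c,\feats)\) are positive.
Since the minima are attained, we see that
\begin{equation}
  \label{eq:robust}
  \pred\text{ is robust w.r.t.\ }\Pert
  \quad\Longleftrightarrow\quad
  \min_{c\in\Classes\setminus\{\pred\}}\lowE_{\Pert}(g_c)>0,
\end{equation}
as in \citet[Section~3]{detavernier2026}.
The task is therefore to compute \(\lowE_{\Pert}(g_c)\).

\section{A Telescoping Sum}
\label{sec:telescope}
Consider any finite tree with root \(r\) and set of leaves \(L\).
The nodes that have children are called sum nodes and are collected in \(S\).
Each \(v\in S\) carries a non-empty compact set \(\Weights_v\) of mass functions
\(w_v=(w_{v,u})_{u\in\ch(v)}\) on its children \(\ch(v)\), and we let
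\(\Weights\coloneqq\prod_{v\in S}\Weights_v\).
For \(w\in\Weights\), let \(\pi_w(v)\geq0\) be the product of the weights on the
path from \(r\) to \(v\), with \(\pi_w(r)=1\).

Every real function \(X\) on the nodes then satisfies
\begin{equation}
  \label{eq:telescope}
  \sum_{l\in L}\pi_w(l)X(l)
  =X(r)+\sum_{v\in S}\pi_w(v)
  \bigg[\sum_{u\in\ch(v)}w_{v,u}X(u)-X(v)\bigg].
\end{equation}
Indeed, \(\pi_w(v)w_{v,u}=\pi_w(u)\), and every node except \(r\) has exactly
one parent.
So the right-hand side adds \(\pi_w(v)X(v)\) once for every node \(v\) and
subtracts it once for every sum node, and only the leaves remain.

\begin{lemma}
\label{lem:tree}
Let \(\lowV\) take arbitrary real values on the leaves, and extend it to the sum
nodes by
\begin{equation}
  \label{eq:recursion}
  \lowV(v)\coloneqq\min_{q\in\Weights_v}\sum_{u\in\ch(v)}q_u\lowV(u).
\end{equation}
Then \(\min_{w\in\Weights}\sum_{l\in L}\pi_w(l)\lowV(l)=\lowV(r)\).
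\end{lemma}
\begin{proof}
Take \(X=\lowV\) in Equation~\eqref{eq:telescope}.
The bracket at \(v\) then depends on \(w\) only through \(w_v\).
By Equation~\eqref{eq:recursion}, it is non-negative for every
\(w_v\in\Weights_v\) and zero for at least one.
The right-hand side is therefore always at least \(\lowV(r)\), and it equals
\(\lowV(r)\) if we pick such a \(w_v\) at each sum node.
\end{proof}
All that is left is to recognize the sum in this lemma in each of the two
classifiers.
The next two sections can be read independently.

\section{Naive Bayes Classifier}
\label{sec:nbc}
An NBC has a joint mass function of the form
\[
  p(d,x_1,\dots,x_N)=p_C(d)\prod_{i=1}^N p_{F_i\vert d}(x_i),
\]
with local mass functions \(p_C\) on \(\Classes\) and \(p_{F_i\vert d}\) on
\(\mathcal{F}_i\), for \(d\in\Classes\) and \(1\leq i\leq N\).
Given perturbations \(\Pert_C\) and \(\Pert_{F_i\vert d}\) of these, let
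\(\Pert_{\mathrm{NBC}}\) consist of the joint mass functions obtained by picking
one element from each.
This set contains \(p\) and is a continuous image of a compact set, so it is a
perturbation of \(p\).
We write \(\underline{p}_{F_i\vert d}(f_i)\) and
\(\overline{p}_{F_i\vert d}(f_i)\) for the minimum and maximum of \(q(f_i)\)
over \(q\in\Pert_{F_i\vert d}\), and \(\mathbb{I}_d\) for the indicator of the
class \(d\).
The following is the criterion of \citet[Section~4]{detavernier2026}.

\begin{theorem}
\label{th:nbc}
The prediction \(\pred\) of an NBC is robust w.r.t.\ \(\Pert_{\mathrm{NBC}}\) if
and only if
\begin{equation}
  \label{eq:nbc}
  \min_{c\in\Classes\setminus\{\pred\}}
  \lowE_{\Pert_C}\bigg(
    \mathbb{I}_{\pred}\prod_{i=1}^N\underline{p}_{F_i\vert\pred}(f_i)
    -\mathbb{I}_{c}\prod_{i=1}^N\overline{p}_{F_i\vert c}(f_i)\bigg)>0.
\end{equation}
\end{theorem}
\begin{proof}
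Consider the tree that reveals the class and then the features in order, and
that stops as soon as a feature differs from \(\feats\).
Its root carries \(\Pert_C\) and has a child \((d)\) for every class \(d\).
For \(1\leq i\leq N\), the node \((d,f_1,\dots,f_{i-1})\) carries
\(\Pert_{F_i\vert d}\) and has a child \((d,f_1,\dots,f_{i-1},x)\) for every
\(x\in\mathcal{F}_i\).
All other nodes are leaves.
Each local perturbation occurs exactly once, so an element \(w\) of \(\Weights\)
is precisely a choice of local models, and the resulting
\(p'\in\Pert_{\mathrm{NBC}}\) satisfies \(p'(d,\feats)=\pi_w(d,\feats)\).

Fix \(c\neq\pred\).
Let \(\lowV\) be \(1\) at the leaf \((\pred,\feats)\), \(-1\) at the leaf
\((c,\feats)\) and \(0\) at the other leaves.
Then \(\lowV(r)=\lowE_{\Pert_{\mathrm{NBC}}}(g_c)\) by Lemma~\ref{lem:tree}.
Below the root, Equation~\eqref{eq:recursion} reads
\[
  \lowV(d,f_1,\dots,f_{i-1})
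  =\min_{q\in\Pert_{F_i\vert d}}q(f_i)\,\lowV(d,f_1,\dots,f_i).
\]
This multiplies the non-negative values in the branch of \(\pred\) by
\(\underline{p}_{F_i\vert\pred}(f_i)\), multiplies the non-positive values in
the branch of \(c\) by \(\overline{p}_{F_i\vert c}(f_i)\), and keeps the other
branches at zero.
So \(\lowV(r)\) is the lower expectation in Equation~\eqref{eq:nbc}, and
Equation~\eqref{eq:robust} completes the proof.
\end{proof}

\section{Generative Forests}
\label{sec:gef}
A GeF \citep{correia2020} already is a tree as in Section~\ref{sec:telescope}:
its root \(r\) joins a number of decision trees with equal weights.
Every leaf \(l\) has a fixed mass function
\(p_l(d,x_1,\dots,x_N)=p_{l,C}(d)\prod_{i=1}^N p_{l,F_i}(x_i)\) on
\(\Classes\times\Feats\).
Given weights \(w\), the mass functions of the nodes are
\begin{equation}
  \label{eq:mixture}
  p_{w,l}\coloneqq p_l\quad\text{for }l\in L,
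  \qquad
  p_{w,v}\coloneqq\sum_{u\in\ch(v)}w_{v,u}\,p_{w,u}\quad\text{for }v\in S,
\end{equation}
and the classifier's own \(p\) is the one at the root for the learned weights.

For every \(v\in S\), let \(\Weights_v\) be any perturbation of the learned
weights at \(v\).
For every node \(v\), let \(\Pert_v\coloneqq\{p_{w,v}\colon w\in\Weights\}\).
These sets are continuous images of \(\Weights\) and hence compact, and
\(\Pert_r\) is a perturbation of \(p\).
Parts (a) and (b) below are the theorems in Appendix~A and Section~5 of
\citet{detavernier2026}, respectively.

\begin{theorem}
\label{th:gef}
Consider a GeF with arbitrary local perturbations \(\Weights_v\), \(v\in S\).
\begin{enumerate}
\item[(a)] Let \(g\) be a real function on \(\Classes\times\Feats\), let
\(\lowV(l)\coloneqq E_{p_l}(g)\) for all \(l\in L\), and extend \(\lowV\) by
Equation~\eqref{eq:recursion}.
Then \(\lowV(v)=\lowE_{\Pert_v}(g)\) for every node \(v\).
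\item[(b)] If the weights of the root are not perturbed, then the prediction
\(\pred\) is robust w.r.t.\ \(\Pert_r\) if and only if
\(\min_{c\in\Classes\setminus\{\pred\}}\lowV_c(r)>0\), where
\[
  \lowV_c(v)\coloneqq
  \begin{cases}
    \big(p_{v,C}(\pred)-p_{v,C}(c)\big)\prod_{i=1}^N p_{v,F_i}(f_i)
      &\text{if }v\in L,\\[2pt]
    \frac{1}{\vert\ch(r)\vert}\sum_{u\in\ch(r)}\lowV_c(u)
      &\text{if }v=r,\\[2pt]
    \min_{q\in\Weights_v}\sum_{u\in\ch(v)}q_u\lowV_c(u)
      &\text{otherwise.}
  \end{cases}
\]
\end{enumerate}
\end{theorem}
\begin{proof}
For \(X(v)=E_{p_{w,v}}(g)\), Equation~\eqref{eq:mixture} makes every bracket in
Equation~\eqref{eq:telescope} zero, so
\(E_{p_{w,r}}(g)=\sum_{l\in L}\pi_w(l)\lowV(l)\).
Lemma~\ref{lem:tree} now gives (a) for \(v=r\).
We used nothing about the shape of the tree or the weights of its root, so the
same applies to the subtree rooted at any other node.
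For (b), observe that \(\lowV_c\) is the function \(\lowV\) of (a) for
\(g=g_c\), and apply Equation~\eqref{eq:robust}.
\end{proof}

\section{Local Perturbations}
\label{sec:local}
The proof of Lemma~\ref{lem:tree} asks very little of the local sets: their
weights are non-negative, their minima are attained, and an element can be
picked from each of them separately.
In particular, they need not be convex, and they may be of different types at
different nodes.
This covers \(\varepsilon\)-contamination as well as total variation and
\(\chi^2\) balls, for which \citet[Section~6]{detavernier2026} list the local
minima.

The identity also tells us exactly what happens if the choices are coupled, for
example by a shared budget.
Let \(s_v(w_v)\geq0\) be the bracket at \(v\) in Equation~\eqref{eq:telescope}
for \(X=\lowV\).
For every non-empty compact \(\mathcal{K}\subseteq\Weights\), that equation
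gives
\[
  \min_{w\in\mathcal{K}}\sum_{l\in L}\pi_w(l)\lowV(l)
  =\lowV(r)+\min_{w\in\mathcal{K}}\sum_{v\in S}\pi_w(v)s_v(w_v).
\]
So \(\lowV(r)\) remains a lower bound.
It is attained by precisely those \(w\in\mathcal{K}\) for which \(w_v\) solves
the local problem~\eqref{eq:recursion} at every sum node with \(\pi_w(v)>0\).
For \(\mathcal{K}=\Weights\), this describes all the worst-case weights.

\section{Conclusion and Future Work}
\label{sec:conclusion}
We have obtained the robustness criteria for NBCs and GeFs from
Equation~\eqref{eq:telescope}, which only uses that each node below the root has
one parent.
The earlier proofs are elementary too, so the gain is one of economy.
One cancellation replaces the induction over subtrees, the rearrangement of
nested minima, and the separate optimization argument for the NBC.
Since the criteria themselves are unchanged, so are the robustness values
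computed from them.

It would be interesting to find coupled perturbations for which the weighted
slack in Section~\ref{sec:local} can be minimized efficiently, as this would
give exact robustness values for them as well.

\end{document}
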